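\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\H}{\mathcal H}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Emp}{\widehat{\mathcal R}_n}

\begin{document}

\title[A short proof of a priori estimates for classification]{A short proof of the a priori estimates for classification by two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the a priori estimate of E and Wojtowytsch for regularized two-layer classifiers. One elementary comparison lemma replaces the theory of Rademacher complexity, including the bounded differences inequality. The original statement lacks a factor in one term. We restore it and show that the estimate is false without it.
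\end{abstract}

\maketitle

\section{Introduction}

An a priori estimate bounds the risk of a trained network in terms of the problem to be solved, without reference to the weights found in training. Such estimates were obtained for regression by E, Ma and Wu \cite{EMW} and for classification by E and Wojtowytsch \cite{EW}. The central result of the latter article, on which the others are modelled, concerns hinge loss. Suppose that the data lie in $[-R,R]^d$ and that a function of Barron norm $Q$ separates the classes with margin $1$. Set $M=\max\{1,R\}$. According to \cite[Theorem 2.37]{EW}, the regularized empirical risk minimizer $\hat f$ with $m$ neurons and $n$ samples satisfies
\begin{equation}\label{eq printed}
\Risk(\hat f)\leq \frac{2QM}{\sqrt m}+2M\sqrt{\frac{\log(2d+2)}n}+2QM\sqrt{\frac{\log(2/\delta)}n}
\end{equation}
with probability at least $1-\delta$.

This statement has to be corrected. Its middle term comes from the Rademacher complexity of the unit ball, while $\hat f$ is only known to lie in the ball of radius $2Q$. Example \ref{example factor} shows that \eqref{eq printed} is false, whatever the numerical constants. When \cite[Lemmas 2.34 and 2.36]{EW} are applied to the right ball, on which the loss is at most $1+2QM\leq 3QM$, they give
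\begin{equation}\label{eq corrected}
\Risk(\hat f)\leq \frac{2QM}{\sqrt m}+8QM\sqrt{\frac{\log(2d+2)}n}+3QM\sqrt{\frac{2\log(2/\delta)}n}.
\end{equation}
We prove \eqref{eq corrected} for the same estimator and under the same hypotheses, with smaller constants in the first two terms. Remark \ref{remark constants} explains how to recover the last constant of \eqref{eq printed} as well.

The difficulty lies in comparing empirical and population risk uniformly over a ball of networks. The standard proof \cite{BM,NTS,SSBD,EMW,EW} combines four results.
\begin{enumerate}
\item McDiarmid's inequality, proved by martingale methods, reduces the largest deviation to its mean.
\item Symmetrization with a second sample bounds this mean by a Rademacher complexity.
\item The contraction principle removes the loss function and the activation.
\item Massart's lemma estimates the linear class which remains.
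\end{enumerate}
We estimate a single exponential moment instead. The first step is then not needed, and the last becomes part of the concluding use of Markov's inequality. The second follows from the inequality between arithmetic and geometric means, with no second sample. The usual cost of working with exponential moments is that the third step requires the convex contraction principle of Ledoux and Talagrand \cite[(4.20)]{LT}, whose classical proof distinguishes four cases. We obtain it by expanding a product of two non-negative numbers. The complete proof consists of Lemmas \ref{lemma sampling}, \ref{lemma comparison} and \ref{lemma gap} and Theorem \ref{theorem main}. It quotes nothing beyond the inequalities of Jensen and Markov.

Several of the ideas are borrowed. The sampling of neurons is due to Maurey \cite{Pisier}, see also \cite{Barron}, and its use to bound the norm of the minimizer is taken from \cite{EMW,EW}. Symmetrization and contraction of exponential moments appear in the analysis of linear models, for instance in \cite{BC} and \cite[Lemma C.1]{HPTZ}. The closest earlier works are \cite{GRS} and \cite{BK}, where the layers of a network are removed inside an exponential in order to bound its Rademacher complexity. Both quote \cite[(4.20)]{LT}. The second inequality in \eqref{eq two facts} is the argument of Meir and Zhang \cite{MZ} for contraction in expectation. Thus the inequalities in Lemma \ref{lemma comparison} are known. Our contribution is their short proof, which we have not seen elsewhere, and the resulting derivation of the a priori estimates.

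Section \ref{section binary} contains the main proof, which covers hinge and logistic loss together. The remaining sections are supplements. They derive versions of the estimates of \cite{EW} for several labels (Section \ref{section multi}) and for classes which are not separated (Section \ref{section infinite}). Appendix \ref{appendix} contains the counterexamples.

\subsection{Notation}

We write $\sigma(z)=\max\{z,0\}$, $\log_+=\sigma\circ\log$ and $\bar x=(x,1)\in\R^{d+1}$. The $\ell^p$-norm is $|\cdot|_p$. The symbols $\xi,\xi_1,\xi_2,\dots$ denote independent uniform signs, independent of all other random variables. For $m,n\geq1$ and $\delta\in(0,1)$ we set
\[
M=\max\{1,R\},\qquad \lambda=\frac M{\sqrt m},\qquad \eta=2M\sqrt{\frac2n\,\log\frac{4d+4}\delta}.
\]
All suprema below can be restricted to fixed countable dense subsets, and are therefore measurable.

\section{Binary classification}\label{section binary}

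\subsection{Preliminaries}

Let $\P$ be a probability distribution on $[-R,R]^d$, let $x\mapsto y_x\in\{-1,1\}$ be measurable, and let $x_1,\dots,x_n$ be independent samples from $\P$. For a function $L:\R\to\R$, the population risk and the empirical risk are
\[
\Risk(f)=\E_{x\sim\P}\,L\big(-y_xf(x)\big),\qquad \Emp(f)=\frac1n\sum_{i=1}^nL\big(-y_{x_i}f(x_i)\big).
\]
The hinge loss is $L(z)=\sigma(1+z)$ and the logistic loss is $L(z)=\log(1+e^z)$. For both, $\P(y_xf(x)\leq0)\leq\Risk(f)/L(0)$, so a risk bound also controls misclassification.

\subsection{Two-layer neural networks}

A network with parameters $\theta=(a_j,u_j)_{j=1}^m\in(\R\times\R^{d+1})^m$ and its path norm are
\[
f_\theta(x)=\frac1m\sum_{j=1}^ma_j\,\sigma(u_j^T\bar x),\qquad \|\theta\|=\frac1m\sum_{j=1}^m|a_j|\,|u_j|_1.
\]

\begin{definition}\label{definition ball}
Let $\H_B$ be the set of functions $f(x)=\E[a\,\sigma(u^T\bar x)]$, where $(a,u)$ is a random pair with $|a|\leq B$ and $|u|_1\leq1$. The classification problem has {\em complexity at most $Q$} if there is $f^*\in\H_Q$ with $y_xf^*(x)\geq1$ for $\P$-almost every $x$.
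\end{definition}

These are the ball of radius $B$ in Barron space and the complexity of \cite{EW}. Indeed, if $(a,u)$ has any law with $c=\E|a||u|_1\in(0,B]$, we may reweight this law by $|a||u|_1/c$ and replace $(a,u)$ by $(ca/|a|,\,u/|u|_1)$ without changing $f$. After this normalization, the infima in the definitions of \cite{EW} are attained, because the probability measures on a compact set are weakly compact. In particular, $f_\theta\in\H_B$ whenever $\|\theta\|\leq B$. Note also that $|f|\leq BM$ on $[-R,R]^d$ for $f\in\H_B$, so that $QM\geq1$.

\begin{lemma}[Sampling neurons]\label{lemma sampling}
For $f\in\H_B$ there is a random network $f_\theta$ with $m$ neurons such that $\|\theta\|\leq B$ and, for all $x\in[-R,R]^d$,
\[
\E f_\theta(x)=f(x),\qquad \E|f_\theta(x)-f(x)|^2\leq\lambda^2B^2.
\]
\end{lemma}

\begin{proof}
Let the $(a_j,u_j)$ be independent copies of $(a,u)$. Then $f_\theta(x)$ is the average of $m$ independent variables with mean $f(x)$ and modulus at most $BM$.
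\end{proof}

\subsection{A comparison lemma}

A {\em process} is a random bounded function on a countable set $T$. For two processes we write $U\preceq V$ if
\[
\E\sup_{t\in T}\omega_t\,e^{U(t)}\leq\E\sup_{t\in T}\omega_t\,e^{V(t)}\qquad\text{for all bounded weights }\omega:T\to(0,\infty).
\]
This relation is transitive and depends only on the laws of $U$ and $V$.

\begin{lemma}[Comparison]\label{lemma comparison}
Let $U$ and $V$ be processes.
\begin{enumerate}
\item If $U\preceq V$, then $U_1+\dots+U_n\preceq V_1+\dots+V_n$ for independent copies $U_i$ of $U$ and $V_i$ of $V$.
\item If $U$ is uniformly bounded, then $\E U-U\preceq2\xi U$.
\item If $|U(t)|\leq|V(t)|$ and $|U(s)-U(t)|\leq|V(s)-V(t)|$ for all $s,t$, then $\xi U\preceq\xi V$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf First claim.} Replace $U_i$ by $V_i$ for one index at a time, conditioning on the other summands and absorbing them into $\omega$.

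{\bf Second claim.} By the inequality between the means and Jensen's inequality,
\[
e^{\E U(t)-U(t)}\leq\tfrac12\,e^{2\E U(t)}+\tfrac12\,e^{-2U(t)}\leq\tfrac12\,\E e^{2U(t)}+\tfrac12\,e^{-2U(t)}.
\]
Multiply by $\omega_t$, take the supremum, using $\sup\E\leq\E\sup$, and take the expectation.

{\bf Third claim.} Condition on $(U,V)$ and set $p_\pm=\sup_t\omega_te^{\pm U(t)}$ and $q_\pm=\sup_t\omega_te^{\pm V(t)}$. We have to show that $p_++p_-\leq q_++q_-$. Changing the sign of $V$ if necessary, assume that $q_+\geq q_-$. The two hypotheses give
\begin{equation}\label{eq two facts}
p_\pm\leq\sup_t\omega_te^{|V(t)|}=q_+,\qquad p_+p_-\leq\sup_{s,t}\omega_s\omega_te^{|V(s)-V(t)|}=q_+q_-,
\end{equation}
where the last equality holds because $s$ and $t$ can be interchanged. Hence
\begin{equation}\label{eq product}
0\leq(q_+-p_+)(q_+-p_-)\leq q_+\,\big(q_++q_--p_+-p_-\big).
\end{equation}
Since $q_+>0$, the claim follows.
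\end{proof}

\subsection{A priori estimates}

\begin{lemma}[Empirical and population risk]\label{lemma gap}
Let $L$ be $1$-Lipschitz and $B>0$. With probability at least $1-\delta$,
\[
Z:=\sup_{f\in\H_B}\big[\Risk(f)-\Emp(f)\big]\leq B\eta.
\]
\end{lemma}

\begin{proof}
Let $\tau>0$ and $x\sim\P$, and consider the processes
\[
U(f)=\tau\big[L(-y_xf(x))-L(0)\big],\qquad V(f)=\tau f(x)
\]
on $\H_B$. Lemma \ref{lemma comparison} gives $\E U-U\preceq2\xi U\preceq2\xi V$. Adding $n$ independent copies yields the first line of
\begin{align*}
\E e^{n\tau Z}&\leq\E\sup_{f\in\H_B}\exp\Big(2\tau\sum_{i}\xi_if(x_i)\Big)\\
&\leq2\,\E\sup_{|u|_1\leq1}\exp\Big(2\tau B\sum_i\xi_i\,\sigma(u^T\bar x_i)\Big)\\
&\leq2\,\E\sup_{|u|_1\leq1}\exp\Big(2\tau B\sum_i\xi_i\,u^T\bar x_i\Big).
\end{align*}
For the second line, note that $\sum_i\xi_if(x_i)\leq B\sup_u|\sum_i\xi_i\sigma(u^T\bar x_i)|$ by the definition of $\H_B$, and use $e^{|z|}\leq e^z+e^{-z}$ and the symmetry of the signs. The third line follows from parts (3) and (1) of Lemma \ref{lemma comparison}, as $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.

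The last exponent is linear in $u$, so it is largest at one of the $2d+2$ vertices of the $\ell^1$-ball. We bound the maximum over the vertices by their sum. Since $|u^T\bar x_i|\leq M$ and $\E e^{\xi z}=\cosh z\leq e^{z^2/2}$, we obtain
\begin{equation}\label{eq moment}
\E e^{n\tau Z}\leq(4d+4)\,e^{2n\tau^2B^2M^2}.
\end{equation}
By Markov's inequality with $\tau=\eta/(4BM^2)$, the event $Z>B\eta$ has probability at most $(4d+4)\,e^{-n\eta^2/(8M^2)}=\delta$.
\end{proof}

The regularized functionals below have minimizers: we may restrict to $|u_j|_1=1$ by homogeneity, and the penalty is then coercive.

\begin{theorem}[A priori estimate]\label{theorem main}
Let the problem have complexity at most $Q$, and let $L\geq0$ be non-decreasing and $1$-Lipschitz with $L(0)>0$. Fix $\mu\geq0$ and set $B=L(-\mu)/\lambda+\frac32\mu Q$. With probability at least $1-\delta$, every minimizer $\hat\theta$ of $\Emp(f_\theta)+\lambda\|\theta\|$ satisfies
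\[
\Risk(f_{\hat\theta})\leq B\,(\lambda+\eta).
\]
In particular, for hinge loss
\begin{equation}\label{eq hinge}
\Risk(f_{\hat\theta})\leq\frac{3QM}{2\sqrt m}+3QM\sqrt{\frac{2\log(2d+2)}n}+3QM\sqrt{\frac{2\log(2/\delta)}n},
\end{equation}
and for logistic loss
\begin{equation}\label{eq logistic}
\Risk(f_{\hat\theta})\leq2Q\Big(1+\log_+\frac{\sqrt m}{2QM}\Big)(\lambda+\eta).
\end{equation}
\end{theorem}

\begin{proof}
{\bf Step 1.} Almost surely $y_{x_i}f^*(x_i)\geq1$ for all $i$. Fix such a sample, and let $f_\theta$ be the random network which Lemma \ref{lemma sampling} provides for $\mu f^*$. The variable $\Delta_i=y_{x_i}(\mu f^*-f_\theta)(x_i)$ has mean zero, so $\E\sigma(\Delta_i)=\frac12\E|\Delta_i|\leq\frac12\lambda\mu Q$. Moreover, $L(-y_{x_i}f_\theta(x_i))\leq L(-\mu+\Delta_i)\leq L(-\mu)+\sigma(\Delta_i)$. Therefore
\[
\Emp(f_{\hat\theta})+\lambda\|\hat\theta\|\leq\E_\theta\big[\Emp(f_\theta)+\lambda\|\theta\|\big]\leq L(-\mu)+\tfrac32\lambda\mu Q=\lambda B.
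\]

{\bf Step 2.} Both terms on the left are non-negative, so $\Emp(f_{\hat\theta})\leq\lambda B$ and $f_{\hat\theta}\in\H_B$. Lemma \ref{lemma gap} now gives the general bound. For \eqref{eq hinge}, take $\mu=1$ and use $\log\frac{4d+4}\delta=\log(2d+2)+\log\frac2\delta$. For \eqref{eq logistic}, take $\mu=\log_+\frac1{2\lambda Q}$, so that $L(-\mu)\leq e^{-\mu}\leq2\lambda Q$.
\end{proof}

Since $3\sqrt2<8$, this completes the proof of \eqref{eq corrected}. Estimate \eqref{eq logistic} corresponds to \cite[Theorem 2.39]{EW}.

\begin{remark}[Numerical constants]\label{remark constants}
The only cost of avoiding McDiarmid's inequality is the constant in the last term of \eqref{eq hinge}. That inequality \cite{McD} states that a function of $n$ independent variables, which changes by at most $c$ when one of them is changed, exceeds its mean by more than $c\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$. For hinge loss and $B=\frac32Q$, it applies to $Z$ with $nc=1+BM\leq\frac52QM$ in place of the scale $c$ above; explicitly, if one sample changes $Z$ by at most $K/n$, then
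\[
Z\leq\E Z+K\sqrt{\frac{\log(1/\delta)}{2n}}
\]
with probability at least $1-\delta$, and this normalized form, with $K=\frac52QM$, is the statement we mean and use. Jensen's inequality and optimization of $\tau$ in \eqref{eq moment} give $\E Z\leq3QM\sqrt{2\log(4d+4)/n}$. As $\log(4d+4)\leq\frac32\log(2d+2)$, Step 2 yields
\[
\Risk(f_{\hat\theta})\leq\frac{3QM}{2\sqrt m}+6QM\sqrt{\frac{\log(2d+2)}n}+2QM\sqrt{\frac{\log(2/\delta)}n}.
\]
So \eqref{eq printed} holds once its middle term is multiplied by $3Q$. This remark is not used elsewhere.
\end{remark}

For a quadratic penalty we recover the faster rate in $m$ of \cite[Theorem 2.40]{EW}, with the missing factor restored and different absolute constants.

\begin{theorem}[A priori estimate: Quadratic penalty]\label{theorem quadratic}
Let the problem have complexity at most $Q$ and let $L$ be the logistic loss. Set $\mu=\log_+\frac1{\lambda^2Q^2}$ and $B=Q\sqrt{1+9\mu^2/8}$. With probability at least $1-\delta$, every minimizer $\hat\theta$ of $\Emp(f_\theta)+\lambda^2\|\theta\|^2$ satisfies $\Risk(f_{\hat\theta})\leq\lambda^2B^2+B\eta$.
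\end{theorem}

\begin{proof}
Use the same random network. Since $L''\leq\frac14$ and $\E\Delta_i=0$, Taylor's formula gives $\E L(-\mu+\Delta_i)\leq e^{-\mu}+\frac18(\lambda\mu Q)^2$. The minimum of the functional is thus at most $e^{-\mu}+\frac98(\lambda\mu Q)^2\leq\lambda^2B^2$. Hence $\Emp(f_{\hat\theta})\leq\lambda^2B^2$ and $\|\hat\theta\|\leq B$, and Lemma \ref{lemma gap} applies.
\end{proof}

\section{Multi-label classification}\label{section multi}

Now let $y_x$ take values in $\{y_1,\dots,y_k\}\subseteq\R^k$, where $k\geq2$, and set $Y=\max_j|y_j|_2$. The outer weights $a$ lie in $\R^k$ and are measured in the Euclidean norm. The definition of $\H_B$ and Lemma \ref{lemma sampling} are unchanged. Complexity at most $Q$ means that some $f^*\in\H_Q$ satisfies $\langle f^*(x),y_x-y_j\rangle\geq1$ for $\P$-almost every $x$ and each of the $k-1$ wrong labels $y_j$. The risks are the averages of $\ell(f(x),x)$, where
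\[
\ell(z,x)=\log\sum_{j=1}^ke^{\langle z,\,y_j-y_x\rangle}\geq0
\]
is the cross-entropy loss. Its gradient in $z$ is a convex combination of the vectors $y_j-y_x$, and its Hessian is the covariance matrix of a distribution on the labels. Their norms are therefore at most $2Y$ and $Y^2$.

\begin{lemma}[Empirical and population risk]\label{lemma gap multi}
Let $B>0$. With probability at least $1-\delta$,
\[
Z:=\sup_{f\in\H_B}\big[\Risk(f)-\Emp(f)\big]\leq B\eta_k,\qquad\text{where}\quad\eta_k=8YM\sqrt{\frac\pi n\log\frac{5^k(2d+2)}\delta}.
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $\gamma$ be a standard Gaussian vector in $\R^k$, independent of $x\sim\P$. For $\tau>0$ and $c=2\sqrt{2\pi}\,\tau Y$, set
\[
U(f)=\tau\big[\ell(f(x),x)-\ell(0,x)\big],\qquad V(f)=c\,\langle\gamma,f(x)\rangle.
\]
We claim that $2\xi U\preceq V$. Condition on $x$. Since $\E|\langle\gamma,z\rangle|=\sqrt{2/\pi}\,|z|_2$, we have $2|U(f)|\leq\E_\gamma|V(f)|$ and $2|U(f)-U(g)|\leq\E_\gamma|V(f)-V(g)|$. Let $p_\pm=\sup\omega e^{\pm2U}$, and let $q_+\geq q_-$ be the two numbers $\sup\omega e^{\pm V}$ in decreasing order. Taking logarithms in the argument for \eqref{eq two facts}, we find
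\[
p_\pm\leq\bar q_+,\qquad p_+p_-\leq\bar q_+\bar q_-,\qquad\text{where }\bar q_\pm=\exp\E_\gamma\log q_\pm.
\]
The computation \eqref{eq product} and Jensen's inequality give $p_++p_-\leq\bar q_++\bar q_-\leq\E_\gamma[q_++q_-]$. As $\gamma$ is symmetric, the claim follows.

{\bf Step 2.} Let $N$ be a maximal $\frac12$-separated subset of the unit sphere in $\R^k$. Comparing volumes shows that $|N|\leq5^k$, and maximality implies $|z|_2\leq2\max_{v\in N}\langle z,v\rangle$. Lemma \ref{lemma comparison} and Step 1 thus give
\[
\E e^{n\tau Z}\leq\E\sup_{f\in\H_B}\exp\Big(c\sum_i\langle\gamma_i,f(x_i)\rangle\Big)\leq\sum_{v\in N}\E\sup_{|u|_1\leq1}\exp\Big(2cB\sum_i\langle\gamma_i,v\rangle\,\sigma(u^T\bar x_i)\Big).
\]
The standard Gaussian variable $\langle\gamma_i,v\rangle$ has the same law as $\xi_i\langle\gamma_i,v\rangle$, so Lemma \ref{lemma comparison} removes $\sigma$ as before. Summing over the vertices, we obtain $\E e^{n\tau Z}\leq5^k(2d+2)\exp(16\pi n\tau^2Y^2B^2M^2)$. Apply Markov's inequality with $\tau=\eta_k/(32\pi Y^2BM^2)$.
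\end{proof}

Step 1 is an exponential form of Maurer's inequality \cite{Maurer}. A related inequality for convex functions is \cite[Theorem E.1]{LYYZ}.

\begin{theorem}[A priori estimates: Cross-entropy]\label{theorem multi}
Let the problem have complexity at most $Q$ and let $p\in\{1,2\}$. Set
\[
Q'=(1+2Y)\,Q,\qquad\mu=\log_+\frac{k-1}{(\lambda Q')^p},\qquad B=Q'(1+\mu).
\]
With probability at least $1-\delta$, every minimizer $\hat\theta$ of $\Emp(f_\theta)+(\lambda\|\theta\|)^p$ satisfies $\Risk(f_{\hat\theta})\leq(\lambda B)^p+B\eta_k$.
\end{theorem}

\begin{proof}
Almost surely $\Emp(\mu f^*)\leq(k-1)e^{-\mu}\leq(\lambda Q')^p$. Replacing $\mu f^*$ by the random network of Lemma \ref{lemma sampling} increases the expected loss by at most $2Y\lambda\mu Q$, and by Taylor's formula also by at most $\frac12(Y\lambda\mu Q)^2$. The penalty is at most $(\lambda\mu Q)^p$. So the minimum of the functional is at most $(\lambda Q')^p(1+\mu^p)\leq(\lambda B)^p$, and we conclude with Lemma \ref{lemma gap multi}.
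\end{proof}

\begin{remark}
These are the rates in $m$ and $n$ of \cite[Theorems 3.11 and 3.13]{EW}. The constants differ, as does their dependence on the labels. The factor $k\sqrt{\log(2d+2)}$ is replaced by one of order $\sqrt{k+\log(2d+2)}$. On the other hand, we keep the factor $k-1$ in the loss of $\mu f^*$, which is omitted in \cite{EW}.
\end{remark}

\section{Problems with infinite complexity}\label{section infinite}

We return to two labels and drop the assumption of a margin.

\begin{theorem}[A priori estimate: No margin]\label{theorem infinite}
Let $L\geq0$ be $1$-Lipschitz. Fix $Q>0$ and $f\in\H_Q$, and set $B=2Q+(\Risk(f)+Q\eta)/\lambda$. With probability at least $1-2\delta$, every minimizer $\hat\theta$ of $\Emp(f_\theta)+\lambda\|\theta\|$ satisfies $\Risk(f_{\hat\theta})\leq B(\lambda+\eta)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lemma sampling}, some network has $\|\theta\|\leq Q$ and $\Risk(f_\theta)\leq\Risk(f)+\lambda Q$. Lemma \ref{lemma gap}, applied to $-L$, gives $\Emp(f_\theta)\leq\Risk(f_\theta)+Q\eta$ with probability at least $1-\delta$. On this event the minimum of the functional is at most $\lambda B$. Conclude as in Step 2 of Theorem \ref{theorem main}.
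\end{proof}

If $\eta\leq\lambda$, then $B\leq3Q+\Risk(f)/\lambda$. Up to absolute constants, this is \cite[Theorem 4.7]{EW} with the missing factor restored. For $\eta>\lambda$ our bound is weaker than the one stated there, whose proof treats the empirical risk of the competitor as if it were its population risk. Example \ref{example outlier} shows that the term $Q\eta/\lambda$ cannot simply be deleted.

\section{Concluding Remarks}

One comparison argument has given corrected forms of the bounds of \cite{EW} for
\begin{enumerate}
\item hinge and logistic loss (Theorems \ref{theorem main} and \ref{theorem quadratic}),
\item cross-entropy loss (Theorem \ref{theorem multi}), and
\item problems without a margin (Theorem \ref{theorem infinite}).
\end{enumerate}
The reason is visible in \eqref{eq moment}: as far as the exponential moment is concerned, a ball in Barron space is no larger than a set of $4d+4$ functions. The dependence on $d$ and on $\delta$ therefore comes from the same application of Markov's inequality.

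\appendix
\section{Two counterexamples}\label{appendix}

The first example is a no-free-lunch argument of the usual kind, see \cite[Chapter 5]{SSBD}. Finer lower bounds for voting classifiers are proved in \cite{GKLMN}.

\begin{example}[The factor $Q$]\label{example factor}
Let $r$ be even. Take $r^3$ points, arranged in $r$ blocks of $r^2$ points each. For every block and every $s\in\{-1,1\}^{r^2}$, introduce a coordinate which equals $s_l$ at the $l$-th point of this block and $0$ on the other blocks. The points are then distinct elements of $[-1,1]^d$ with $d=r\,2^{r^2}$. Let $\P$ be uniform on them. Every labelling is a sum of $r$ coordinate functions. As $z=\sigma(z)-\sigma(-z)$, it has complexity at most $2r$. For $n=r^3/2$, $m=r^4$ and $\delta=1/8$, the right hand side of \eqref{eq printed} is $O(r^{-1/2})$.

Now choose the labels as independent uniform signs, and let $\hat f$ be any function of the labelled sample. At least half of the points are not sampled, and each of these satisfies $y_x\hat f(x)\leq0$ with conditional probability at least $1/2$. So for some fixed labelling, the quantity $\P(y_x\hat f(x)\leq0)\in[0,1]$ has mean at least $1/4$ over the sample. It is then at least $1/8$ with probability at least $1/7>\delta$, and so is the hinge risk. This contradicts \eqref{eq printed} for large $r$.
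\end{example}

\begin{example}[A rare outlier]\label{example outlier}
Take $d=R=1$, hinge loss, $\kappa=n^{-2}$, $m=n^8$ and $\delta=\lambda=n^{-4}$. Give the points $-1,0,\kappa,1$ the labels $1,-1,1,-1$. Put mass $1/n$ at each of $\pm1$, mass $n^{-4}$ at $\kappa$, and the rest at $0$. The constant $-1$ lies in $\H_1$ and has risk $2\lambda$. Without the term $Q\eta/\lambda$, Theorem \ref{theorem infinite} would bound the risk by $O(\sqrt{\log(n)/n})$, as does \cite[Theorem 4.7]{EW}.

With probability $(e^{-2}+o(1))\,n^{-3}>2\delta$, the sample consists of one copy of $\kappa$ and $n-1$ copies of $0$. The network $2\sigma(x)/\kappa-1$ then has empirical risk zero. So every minimizer $f=f_{\hat\theta}$ has $\|\hat\theta\|\leq2n^2+1$ and $n\Emp(f)=O(1/n)$, whence $f(\kappa)-f(0)\geq2-O(1/n)$. Every neuron $g(x)=a\,\sigma(wx+b)$ satisfies
\[
g(1)-g(-1)\geq3\,\frac{g(\kappa)-g(0)}\kappa-2|aw|.
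\]
Indeed, if $aw\geq0$, the difference quotient is at most both $|aw|$ and $g(1)-g(-1)$. If $aw<0$, it is non-positive and $g(1)-g(-1)\geq-2|aw|$. Averaging over the neurons gives $f(1)-f(-1)\geq(2-o(1))\,n^2$. The two points $\pm1$ alone therefore contribute at least $(2-o(1))\,n$ to $\Risk(f)$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Barron} A.~R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory \textbf{39} (1993), 930--945.

\bibitem{BK} A.~R. Barron and J.~M. Klusowski, \emph{Complexity, statistical risk, and metric entropy of deep nets using total path variation}, arXiv:1902.00800.

\bibitem{BM} P.~L. Bartlett and S. Mendelson, \emph{Rademacher and Gaussian complexities: Risk bounds and structural results}, J. Mach. Learn. Res. \textbf{3} (2002), 463--482.

\bibitem{BC} A. Belloni and V. Chernozhukov, \emph{$\ell_1$-penalized quantile regression in high-dimensional sparse models}, Ann. Statist. \textbf{39} (2011), 82--130.

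\bibitem{EMW} W. E, C. Ma and L. Wu, \emph{A priori estimates of the population risk for two-layer neural networks}, arXiv:1810.06397.

\bibitem{EW} W. E and S. Wojtowytsch, \emph{A priori estimates for classification problems using neural networks}, arXiv:2009.13500.

\bibitem{GRS} N. Golowich, A. Rakhlin and O. Shamir, \emph{Size-independent sample complexity of neural networks}, arXiv:1712.06541.

\bibitem{GKLMN} A. Gr{\o}nlund, L. Kamma, K.~G. Larsen, A. Mathiasen and J. Nelson, \emph{Margin-based generalization lower bounds for boosted classifiers}, arXiv:1909.12518.

\bibitem{HPTZ} X. He, X. Pan, K.~M. Tan and W.-X. Zhou, \emph{Smoothed quantile regression with large-scale inference}, arXiv:2012.05187.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LYYZ} Y. Lei, T. Yang, Y. Ying and D.-X. Zhou, \emph{Generalization analysis for contrastive representation learning}, arXiv:2302.12383.

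\bibitem{Maurer} A. Maurer, \emph{A vector-contraction inequality for Rademacher complexities}, arXiv:1605.00251.

\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics, Cambridge University Press, 1989, 148--188.

\bibitem{MZ} R. Meir and T. Zhang, \emph{Generalization error bounds for Bayesian mixture algorithms}, J. Mach. Learn. Res. \textbf{4} (2003), 839--860.

\bibitem{NTS} B. Neyshabur, R. Tomioka and N. Srebro, \emph{Norm-based capacity control in neural networks}, Conference on Learning Theory, 2015.

\bibitem{Pisier} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique, Exp. V.

\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}, Cambridge University Press, 2014.

\end{thebibliography}

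\end{document}
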